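\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem*{question}{Question}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Coup}{\mathcal{M}(\p,\q)}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Otilde}{\tilde{O}}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\wid}{width}
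\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}

\title{Approximating the Quadratic Transportation Metric\\ in Time $n\,\eps^{-d/12-\kappa}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared $2$-Wasserstein distance between two distributions on $n$ points of the unit ball in $\RR^d$ can be approximated in time nearly linear in $n$, but at a steep price in the precision $\eps$. The algorithm of Altschuler, Bach, Rudi and Weed spends about $\eps^{-d-3}\log^d n$ time per point. Even for the more basic bichromatic closest pair problem, the best published bound is about $\eps^{-d/4}$ per point. For every fixed $d$ and $\kappa>0$, we give a deterministic algorithm that finds a coupling with additive error $\eps$ in time $O(n\,\eps^{-d/12-\kappa})$. For integer inputs we obtain a multiplicative guarantee with the same exponent, which also carries over to bichromatic closest pair. The main tool is a small cover of the reduced cost matrix by submatrices on which it is nearly separable. We construct it by combining a counting theorem for convex functions with an entropy argument. An example based on the octonions shows that, for such covers, the constant $1/12$ cannot be lowered below $2/25$.
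\end{abstract}

\section{Introduction}

The quadratic transportation metric, or $2$-Wasserstein distance, compares two probability distributions $\p$ and $\q$ on $\RR^d$ through the cheapest way of moving one onto the other:
\[
W_2^2(\p,\q) := \min_{\pi\in\Coup}\int\|x-y\|^2\,\mathrm d\pi(x,y).
\]
Here $\Coup$ is the set of couplings, that is, of joint distributions with marginals $\p$ and $\q$. The metric is a standard tool in statistics, machine learning and graphics.

Altschuler, Bach, Rudi and Weed~\cite{ABRW} showed that for distributions on $n$ points of the unit ball, an additive $\eps$-approximation of $W_2^2$ and a coupling attaining it can be found in time
\begin{equation}\label{eq:abrw}
\Otilde\Big(\frac{n}{\eps^3}\Big(\frac{C\log n}{\eps}\Big)^d\Big).
\end{equation}
They also asked for a multiplicative guarantee. Fast minimum-cost flow algorithms~\cite{CKLPPS,BCKLPPSS,Wice} have since made near-linear dependence on $n$ easy to obtain in fixed dimension, for either kind of guarantee, when the input consists of bounded integers. The main remaining cost is the power of $1/\eps$ paid for each point.

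A benchmark for this power comes from the bichromatic closest pair problem, which asks for just one cheap pair rather than a whole coupling. Macbeath regions~\cite{AFM} and Chebyshev polynomials~\cite{Chan} both lead to a running time of about $n\eps^{-d/4}$ for it. The published bounds for transportation are well above this.

\begin{question}
How small can $c$ be in a running time of $n\,\eps^{-cd}$ for approximating $W_2$?
\end{question}

We show that every $c>1/12$ is achievable.

\subsection{Problem statement}

The input consists of distinct points $x_1,\dots,x_n\in\RR^d$ and probability vectors $\p,\q\in\RR^n$. A coupling is a nonnegative matrix with row sums $\p$ and column sums $\q$, and it is output as a list of its nonzero entries. Let $C_{ij}:=\|x_i-x_j\|^2$ and $\eps\in(0,1)$.

\begin{problem}[Additive]\label{prob:add}
Given points in the unit ball, find $\hat P\in\Coup$ with $\langle\hat P,C\rangle\le W_2^2(\p,\q)+\eps$.
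\end{problem}

This is the problem solved in~\cite{ABRW}. Coordinates and masses are arbitrary reals, and we count arithmetic operations and comparisons.

\begin{problem}[Multiplicative]\label{prob:mult}
Given an integer $U\ge2$, points in $\{0,\dots,U\}^d$, and masses that are multiples of $1/U$, find $\hat P\in\Coup$ with $\langle\hat P,C\rangle\le(1+\eps)W_2^2(\p,\q)$.
\end{problem}

In both cases the value $\langle\hat P,C\rangle$ can be computed in one pass over the output.

\subsection{Our results}

\begin{theorem}[Informal]
Fix $d$ and $\kappa>0$. Problem~\ref{prob:add} can be solved deterministically in time
\[
O\big(n\,\eps^{-d/12-\kappa}\big).
\]
Problem~\ref{prob:mult} can be solved in the same expected time, up to a factor $\log^{O(1)}U$.
\end{theorem}

Theorem~\ref{thm:main} is the precise statement. Compared with~\eqref{eq:abrw}, the exponent of $1/\eps$ falls from $d+3$ to $d/12+\kappa$ and the factors of $\log n$ disappear. The running time stays subquadratic down to precision about $n^{-12/d}$, rather than $n^{-1/(d+3)}$.

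The method also gives the exponent $d/12+\kappa$ for bichromatic closest pair and $(d+1)/12+\kappa$ for the $1$-Wasserstein distance (Appendix~\ref{app:other}). The covering result behind all these bounds is nearly sharp: its exponent cannot be smaller than $2\lfloor d/25\rfloor$ (Appendix~\ref{app:lower}).

These are asymptotic results for fixed dimension. The hidden constants grow very rapidly with $d$ and $1/\kappa$, so we claim no improvement on~\eqref{eq:abrw} when $d$ grows with $n$.

\subsection{Our techniques}

Call a matrix \emph{separable} if its entries have the form $\alpha_i+\beta_j$. If the cost is nearly separable on a set of pairs $A'\times B'$, then a flow network can represent all these pairs by one vertex and $|A'|+|B'|$ arcs. We do not try to represent all of $C$ accurately in this way. We maintain dual potentials and represent the \emph{reduced} costs to within a constant factor, so that high accuracy is needed only on nearly tight pairs. Solving the resulting flow problem shrinks the dual gap by a constant factor. This outer loop is in the spirit of cost scaling~\cite{GT} and of Sherman's iteration on residual problems~\cite{Sherman}.

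The substance of the paper is the size of the cover. Nearly tight pairs are pairs $(x,y)$ for which the Fenchel gap $\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ of some convex function is at most a small number $s$. We cover them in three steps.

First, points can be ordered by comparing their gap functions, much as faces of a polytope are ordered by inclusion. We show that there are only $O(s^{-d/2})$ essentially different chains of length four in this order. The proof uses Plancherel's theorem.

Second, we regard a submatrix containing a random nearly tight pair as a message exchanged between the holder of $x$ and the holder of $y$. Using averages of resampled points, we design four messages whose information costs are charged to the entropy of a single chain. One of them costs at most a sixth of this entropy. This gives the exponent $\frac16\cdot\frac d2$.

Third, we make this existence proof algorithmic by using it only for a constant $s$, where the best cover can be found by exhaustive search. We then rescale each submatrix and recurse. A potential function controls the duplication of rows and of columns simultaneously.

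\subsection{Related work}

For uniform masses, combinatorial algorithms give multiplicative approximations of $W_2$ in time $\Otilde(n^{3/2})$ in fixed dimension~\cite{AS} and $\Otilde(n^{5/4})$ in the plane~\cite{LR}, for fixed $\eps$. Running a modern flow algorithm on a well-separated pair decomposition~\cite{CK} is faster in $n$, but uses about $n\eps^{-d}$ arcs. For $W_1$, the near-linear algorithm of Fox and Lu~\cite{FL} allows arbitrary real inputs and has a factor $\eps^{-(d+2)}$. In high dimension, Beretta et al.~\cite{BCJW} reduce approximate $W_1$ to approximate closest pair.

For additive error, Jacobs and Phillips~\cite{JP} round to a grid and solve the rounded instance in time $\eps^{-(d+1)-o(1)}$. Taking the better of this method and a flow computation on all $n^2$ pairs costs about $\eps^{-(d+1)/2}$ per point in the worst case. Each of these two methods remains preferable to ours at one extreme, the first when $n$ is very large and the second when $\eps$ is very small.

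Several ideas in our proof come from elsewhere. The cells of Section~\ref{sec:chains} are functional versions of Macbeath regions. Pairing such regions with dual regions of reciprocal volume is a method of Arya, da Fonseca and Mount; see~\cite{AAFM}. Recursing on rescaled regions appears in~\cite{AFM}. Our chain bound is an analogue of the bounds on faces and flags of approximating polytopes in~\cite{AAFM,VW}, and Lemma~\ref{lem:fourier} is a standard type of complex interpolation argument. The cost of a message is a weighted form of internal information cost~\cite{BBCR}, and the resampling resembles dependent random choice~\cite{FS}.

\section{Preliminaries}\label{sec:prelim}

We write $\ball$ for the closed Euclidean unit ball of $\RR^d$, and $\OT(S):=\min_{P\in\Coup}\langle P,S\rangle$ for a cost matrix $S$. Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information. We put $\gamma:=d/12+\kappa$. Unless stated otherwise, implied constants depend only on $d$ and $\kappa$.

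\subsection{Rectangles and their width}

\begin{defin}
Let $S$ be a matrix indexed by $A\times B$. A \emph{rectangle} is a nonempty set $R=A'\times B'\subseteq A\times B$. Its \emph{size} is $|A'|+|B'|$, and its \emph{width} is
\[
\wid_S(R):=\max_{i,i'\in A',\ j,j'\in B'}|S_{ij}+S_{i'j'}-S_{ij'}-S_{i'j}|.
\]
The matrix is \emph{$d$-bilinear} if it is given in the form $S_{ij}=u_i+v_j-\langle x_i,y_j\rangle$ with $x_i,y_j\in\RR^d$.
\end{defin}

For a $d$-bilinear matrix the width is $\max|\langle x_i-x_{i'},y_j-y_{j'}\rangle|$. The matrix $C$ is $d$-bilinear. Adding a separable matrix changes neither widths nor the set of optimal couplings.

If $\omega_R\ge\wid_S(R)$ and $(i_0,j_0)\in R$, then $a_R(i):=S_{ij_0}+\omega_R$ and $b_R(j):=S_{i_0j}-S_{i_0j_0}$ satisfy
\begin{equation}\label{eq:sep}
S_{ij}\le a_R(i)+b_R(j)\le S_{ij}+2\omega_R\qquad\text{for all }(i,j)\in R.
\end{equation}

\subsection{Transportation over a family of rectangles}

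\begin{fact}\label{fact:flow}
A minimum-cost flow in a connected directed network with $m$ arcs, whose costs, capacities and demands are integers of magnitude at most $L$, where $L\ge m$, can be computed exactly
\begin{enumerate}
\item[(a)] deterministically in time $m^{1+o(1)}\log^2L$ \textup{\cite{BCKLPPSS}};
\item[(b)] by a Las Vegas algorithm in expected time $m\log^{O(1)}L$ \textup{\cite[Theorem 2.1]{Wice}}.
\end{enumerate}
\end{fact}

The additive result uses only (a). The next lemma is routine, and is proved in Appendix~\ref{app:solve}.

\begin{lemma}\label{lem:solve}
Let $\p,\q$ be distributions on $A,B$ whose entries are multiples of $1/U$. Suppose that rectangles of total size $m$ cover $A\times B$, and that each carries functions $a_R,b_R$ with values in $\tau\mathbb Z\cap[-\tau L,\tau L]$. Let
\[
\tilde S_{ij}:=\min_{R\ni(i,j)}\big(a_R(i)+b_R(j)\big).
\]
There is a procedure \textsc{Solve} that returns a coupling $\hat P$ that is optimal for $\tilde S$ and has at most $m$ nonzero entries, together with vectors $\alpha,\beta$ such that $\alpha_i+\beta_j\le\tilde S_{ij}$, with equality whenever $\hat P_{ij}>0$. It uses $O(m)$ time and two minimum-cost flow computations on $O(m)$ arcs with integers of magnitude $O(L+U+m)$.
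\end{lemma}

\section{Approximating $W_2$ in $O(n\,\eps^{-d/12-\kappa})$ time}\label{sec:alg}

Algorithm~\ref{alg:main} is used for both problems. Rows are indexed by the support $A$ of $\p$ and columns by the support $B$ of $\q$. The allowed error is measured by a matrix $\Xi$, where
\[
\Xi_{ij}:=1\ \text{ for Problem~\ref{prob:add}},\qquad \Xi_{ij}:=C_{ij}+1/U\ \text{ for Problem~\ref{prob:mult}}.
\]
In both cases $C\le4\Xi$ and $\Xi\ge1/U$ entrywise. The algorithm also receives a family of rectangles $Q$, called \emph{blocks}, that cover $A\times B$ and have labels $\omega_Q>0$ with
\begin{equation}\label{eq:blocks}
\wid_C(Q)\le\omega_Q\le8d\,\Xi_{ij}\qquad\text{for all }(i,j)\in Q.
\end{equation}
The matrix $S$ is always stored in bilinear form. The constant $K$ is fixed below.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require points, masses $\p,\q$ that are multiples of $1/U$, blocks, $\eta>0$
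\Ensure $\hat P\in\Coup$
\State $S\gets C$, \ $\tau\gets\eta/U$, \ $T\gets\lceil K\log(1/\eta)\rceil+1$
\For{$t=1,\dots,T$}
\State $S\gets S+\eta\,\Xi$\label{line:add}
\State Run $\textsc{Cover}(S|_Q,2\omega_Q,\eta)$ on every block $Q$\label{line:cover}\Comment{Proposition~\ref{prop:cover}}
\State For each rectangle, form $a_R,b_R$ as in~\eqref{eq:sep} and round them up to $\tau\mathbb Z$\label{line:round}
\State $(\hat P,\alpha,\beta)\gets\textsc{Solve}$ on these rectangles\Comment{Lemma~\ref{lem:solve}}
\State $S_{ij}\gets S_{ij}-(\alpha_i+\beta_j)/K$\label{line:update}\Comment{Update the potentials}
\EndFor
\State\Return $\hat P$
\end{algorithmic}
\caption{Approximating the quadratic transportation cost.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\kappa>0$.
\begin{enumerate}
\item[(i)] Problem~\ref{prob:add} can be solved deterministically in time $O(n\,\eps^{-d/12-\kappa})$.
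\item[(ii)] Problem~\ref{prob:mult} can be solved by a Las Vegas algorithm in expected time $O(n\,\eps^{-d/12-\kappa}\log^{O(1)}U)$, and deterministically in time $O(n^{1+o(1)}\eps^{-d/12-\kappa}\log^{O(1)}U)$.
\end{enumerate}
\end{theorem}

The theorem rests on the following covering result, which is proved in Section~\ref{sec:cover}.

\begin{proposition}\label{prop:cover}
There are a constant $K_0=K_0(d,\kappa)$ and a deterministic procedure $\textsc{Cover}(S,\omega,\eta)$ with the following guarantee. The input is a $d$-bilinear matrix $S$ on $A\times B$, a positive number $\omega\ge\wid_S(A\times B)$, and $\eta\in(0,1)$. The output is a family of rectangles $R$ with labels $\omega_R\in[\wid_S(R),\omega]$ such that every pair $(i,j)$ lies in a rectangle with
\[
\omega_R\le\max\{K_0(S_{ij}-\min S),\ \eta\,\omega\}.
\]
The running time and the total size of the rectangles are $O((|A|+|B|)\,\eta^{-\gamma})$.
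\end{proposition}

Set $K:=3+2\max\{K_0,16d\}$. We always take $\eta$ below a constant small enough that $T\eta\le1$.

\begin{lemma}\label{lem:loop}
Let $P^*$ be an optimal coupling for $C$, and let $\xi:=\langle P^*,\Xi\rangle$. The output of Algorithm~\ref{alg:main} satisfies
\[
\langle\hat P,C\rangle\le\OT(C)+K(K+4)\,\eta\,\xi.
\]
All values $a_R(i)/\tau$ and $b_R(j)/\tau$ have magnitude $(U/\eta)^{O(1)}$.
\end{lemma}

\begin{proof}
At all times $S$ is the sum of $\chi C$ and a separable matrix, for some $1\le\chi\le1+T\eta\le2$. So $P^*$ is always optimal for $S$, and the width bounds in line~\ref{line:cover} are valid.

Suppose that $S\ge0$ at the start of a round, as is true initially. After line~\ref{line:add} we have $S\ge\eta\Xi\ge\tau$. By Proposition~\ref{prop:cover} and~\eqref{eq:blocks}, each pair lies in a rectangle with $\omega_R\le\max\{K_0,16d\}S_{ij}$. Rounding adds at most $2\tau$ to the estimate~\eqref{eq:sep}. Hence the matrix $\tilde S$ of Lemma~\ref{lem:solve} satisfies
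\begin{equation}\label{eq:sandwich}
S\le\tilde S\le KS.
\end{equation}
In particular $\alpha_i+\beta_j\le KS_{ij}$, so $S$ is again nonnegative after line~\ref{line:update}.

Let $\Gamma_t$ be the value of $\OT(S)=\langle P^*,S\rangle$ after line~\ref{line:add} of round $t$. Line~\ref{line:update} lowers the cost of every coupling by $\OT(\tilde S)/K\ge\Gamma_t/K$. Thus $\Gamma_1=\OT(C)+\eta\xi$ and $\Gamma_{t+1}\le(1-1/K)\Gamma_t+\eta\xi$. Since $\OT(C)\le4\xi$,
\[
\Gamma_T\le(1-1/K)^{T-1}\OT(C)+K\eta\xi\le(K+4)\eta\xi.
\]
For the matrices $S$ and $\tilde S$ in~\eqref{eq:sandwich} in the last round,
\[
\chi\big(\langle\hat P,C\rangle-\OT(C)\big)=\langle\hat P,S\rangle-\Gamma_T\le\langle\hat P,\tilde S\rangle=\OT(\tilde S)\le K\Gamma_T.
\]
This proves the first claim.

For the second, fix $i,j$ and choose $i',j'$ with $\hat P_{ij'},\hat P_{i'j}>0$. Then
\[
\alpha_i+\beta_j=\tilde S_{ij'}+\tilde S_{i'j}-(\alpha_{i'}+\beta_{j'})\ge-\tilde S_{i'j'}\ge-K\max S.
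\]
So line~\ref{line:update} at most doubles $\max S$, and throughout $\max S=O(2^T\max\Xi)=(U/\eta)^{O(1)}$. The labels $\omega_R$ are $O(\max\Xi)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph*{Approximation guarantee for Problem~\ref{prob:add}.}
Let $\delta:=\eps/100$. Round all coordinates toward zero to multiples of $\delta/d$, and merge points that become equal. This leaves $n'\le\min\{n,O(\eps^{-d})\}$ points of $\ball$. Let $U:=\lceil n'/\delta\rceil$. For each distribution, round the merged masses down to multiples of $1/U$ and give the lost mass, which is at most $\delta$, to one of the points. Call the results $\p'$ and $\q'$. The construction gives a coupling of $\p$ with $\p'$ that has $O(n)$ entries and mean displacement at most $3\delta$, and likewise for $\q$ and $\q'$.

Two couplings with a common marginal can be glued in linear time: at each intermediate point, pair incoming with outgoing mass greedily. The result has no more entries than the two couplings together. On $\ball$ the cost $\|x-y\|^2$ is $4$-Lipschitz in each argument. So gluing turns a coupling of $\p',\q'$ into one of $\p,\q$, or the reverse, while changing its cost by at most $24\delta$.

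Run Algorithm~\ref{alg:main} on $\p',\q'$ with a single block of label $8$, which satisfies~\eqref{eq:blocks}, and glue. Here $\xi=1$, so the total error is at most $48\delta+K(K+4)\eta$. This is at most $\eps$ when $\eta$ is a small constant times $\eps$.

\paragraph*{Approximation guarantee for Problem~\ref{prob:mult}.}
If $\p=\q$, return the diagonal coupling. Otherwise $\OT(C)\ge1/U$, so $\xi\le2\OT(C)$. By Lemma~\ref{lem:loop}, it suffices to construct the blocks and again take $\eta$ to be a small constant times $\eps$.

Consider the half-open dyadic cubes of sides $h=\frac12,1,2,\dots$, up to the first side exceeding $U$. Call two cubes of equal side \emph{neighbors} if their closures meet. For every ordered pair of cubes that are not neighbors but whose parents are, form the block whose rows lie in the first cube and whose columns lie in the second, if it is nonempty. Give it the label $2dh^2$. This bounds its width, and $C_{ij}\ge h^2$ on the block, so~\eqref{eq:blocks} holds. Distinct integer points lie in non-neighboring cubes of side $\frac12$, so these blocks cover all pairs with $i\ne j$. Each diagonal pair forms its own block, with label $1/U$. Every point belongs to $O(1)$ blocks per scale. The blocks therefore have total size $O(n\log U)$, and can be built by sorting at each scale.

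\paragraph*{Runtime guarantee.}
There are $T=O(\log(2/\eps))$ rounds. By Proposition~\ref{prop:cover}, the rectangles in one round have total size $O(m)$ and are found in time $O(m)$, where $m=n'\eps^{-\gamma}$ in case (i) and $m=n\eps^{-\gamma}\log U$ in case (ii). By Lemma~\ref{lem:loop}, each rounding in line~\ref{line:round} takes $O(\log(U/\eta))$ steps of binary search, and the flow instances have integers of magnitude $(U/\eta)^{O(1)}$. (In case (ii), note that $n\le(U+1)^d$.)

In case (i), both $m$ and $U$ are polynomial in $1/\eps$. All logarithmic factors and the overhead $m^{o(1)}$ of Fact~\ref{fact:flow}(a) are therefore $O(\eps^{-\kappa})$ together. The initial rounding and merging take $O(n\log(2/\eps))$ time by binary search and radix sort. The total is $O(n\eps^{-d/12-2\kappa})$. In case (ii), the two parts of Fact~\ref{fact:flow} give the two stated bounds, again with $2\kappa$ in place of $\kappa$. Since $\kappa>0$ is arbitrary, the theorem follows.\qed

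\section{Covering a bilinear matrix}\label{sec:cover}

We first prove an existence statement at a single scale. In Lemmas~\ref{lem:onestep}--\ref{lem:message} and their proofs, implied constants depend only on $d$, and in particular not on $s$.

\begin{lemma}\label{lem:onestep}
Let $\cX,\cY\subseteq\ball$ be finite, and suppose that $\sigma(x,y)=u(x)+v(y)-\langle x,y\rangle$ is nonnegative on $\cX\times\cY$. Let $s\in(0,1)$, $\lambda\in[0,1]$ and $\ell\ge1$. Let $\mu,\nu$ be distributions on $\cX,\cY$ that give every point mass at least $e^{-\ell}$. Then the pairs with $\sigma\le s$ can be covered by rectangles $\cX_k\times\cY_k$ of width at most $768s$ such that
\[
\sum_k\mu(\cX_k)^\lambda\,\nu(\cY_k)^{1-\lambda}=O\big(\ell^3s^{-d/12}\big).
\]
\end{lemma}

We begin by replacing $\sigma$ with a function on all of $\RR^d\times\RR^d$. Let $\varphi_0(x):=\max_{y\in\cY}(\langle x,y\rangle-v(y))$. After moving a constant between $u$ and $v$ we have $\varphi_0(0)=0$, and hence $|\varphi_0(x)|\le\|x\|$. Let
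\[
\varphi(x):=\max\{\varphi_0(x),\tfrac12\|x\|^2-\tfrac32\},\qquad g(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0,
\]
where $\varphi^*$ is the convex conjugate. On $\ball$ we have $\varphi=\varphi_0$, so $\varphi\le u$ on $\cX$. Since $\varphi\ge\varphi_0$, we have $\varphi^*\le v$ on $\cY$. Thus $g\le\sigma$ on $\cX\times\cY$. Moreover, $\varphi-\frac12\|\cdot\|^2$ takes values in $[-\frac32,\frac12]$, so $\varphi^*-\frac12\|\cdot\|^2$ takes values in $[-\frac12,\frac32]$, and
\begin{equation}\label{eq:coercive}
g(x,y)\ge\tfrac12\|x-y\|^2-2.
\end{equation}
Finite convex functions have subgradients, so each of the functions $g(x,\cdot)$ and $g(\cdot,y)$ has a zero. The arguments of the next two subsections use only properties that are symmetric in $x$ and $y$. Write
\[
G(x,y):=s+g(x,y),\qquad G_x:=G(x,\cdot).
\]
Note that $G_{x'}-G_x$ is an affine function with gradient $x-x'$.

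\subsection{Counting chains}\label{sec:chains}

Call $x$ and $x'$ \emph{similar} if $\frac12G_x\le G_{x'}\le2G_x$ on all of $\RR^d$. Let $\cN$ be a maximal set of pairwise dissimilar points of $\ball$, and for each $x\in\ball$ fix a similar point $[x]\in\cN$.

The set $D(x):=\{y:g(x,y)\le s\}$ is convex and compact, with nonempty interior. By John's theorem there are a point $c_x$ and an origin-centered ellipsoid $E_x$ with $c_x+E_x\subseteq D(x)\subseteq c_x+dE_x$. With $E_x^\circ$ denoting the polar ellipsoid, define the cells
\[
\cP(x):=x+\frac{s}{48d}E_x^\circ,\qquad\cQ(x):=c_x+\tfrac12E_x.
\]
The product $\vol\cP(x)\vol\cQ(x)$ equals $s^d$ times a constant depending only on $d$. Exchanging the two arguments of $G$ defines $\cN^*$, $[y]^*$, $\cP^*(y)$ and $\cQ^*(y)$ in the same way.

\begin{lemma}\label{lem:cells}
The following statements, and their starred versions, hold.
\begin{enumerate}
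\item[(a)] If $x'\in\cP(x)$, then $\frac34G_x\le G_{x'}\le\frac54G_x$.
\item[(b)] The cells $\cP(z)$, $z\in\cN$, are disjoint, and $\cN$ is finite.
\item[(c)] Each point lies in $O(1)$ of the cells $\cQ(z)$, $z\in\cN$, and $\sum_{z\in\cN}\vol\cQ(z)=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first observe that for every affine function $f$,
\begin{equation}\label{eq:affine}
|f|\le as\ \text{ on }D(x)\quad\Longrightarrow\quad|f|\le3aG_x\ \text{ on }\RR^d.
\end{equation}
Indeed, let $y_0$ be a zero of $g(x,\cdot)$. Given $y$, put $t:=s/G_x(y)\le1$. By convexity $y_t:=y_0+t(y-y_0)$ lies in $D(x)$, and $f(y)=f(y_0)+(f(y_t)-f(y_0))/t$.

(a) Let $f:=G_{x'}-G_x$. On $D(x)$ we have $|f-f(y_0)|\le2d\cdot s/(48d)=s/24$. By~\eqref{eq:affine}, $|f-f(y_0)|\le G_x/8$ everywhere. Also $f(y_0)=g(x',y_0)\ge0$. At a zero $y'$ of $g(x',\cdot)$,
\[
s=G_x(y')+f(y')\ge\tfrac78G_x(y')+f(y_0)\ge\tfrac78s+f(y_0).
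\]
Hence $0\le f(y_0)\le s/8$, and so $|f|\le G_x/4$.

(b) If $\cP(z)$ meets $\cP(z')$, then by (a) the functions $G_z$ and $G_{z'}$ agree within a factor $5/3$, so $z=z'$. By~\eqref{eq:coercive} and (a), all the sets $D(z)$ and $\cP(z)$ with $z\in\ball$ lie in one ball of radius $O(1)$. It follows that $\vol\cQ(z)=O(1)$ and $\vol\cP(z)=\Omega(s^d)$, so $\cN$ is finite.

(c) Suppose that $y\in\cQ(z)\cap\cQ(z')$, and let $f:=G_{z'}-G_z$. Then $f\ge-s$ on $D(z)$ and $f(y)\le s$. For $y'\in D(z)$, the point $y'':=y-(y'-y)/(4d)$ lies in $c_z+E_z\subseteq D(z)$, so
\[
f(y')=(4d+1)f(y)-4df(y'')\le(8d+1)s.
\]
By~\eqref{eq:affine}, $G_{z'}=O(G_z)$. By symmetry, $G_z=O(G_{z'})$.

In particular $G_z=O(s)$ on $D(z')$. Applying~\eqref{eq:affine} to the functions $\langle e,\cdot-c_z\rangle$ with $e\in E_z^\circ$ gives $D(z')\subseteq c_z+O(1)E_z$. Thus $\vol E_{z'}=O(\vol E_z)$, and $\vol\cP(z')=\Omega(\vol\cP(z))$. On the other hand, every $x\in\cP(z')$ has $G_x=O(G_z)$. So $|G_x-G_z|=O(s)$ on $c_z+E_z$, which forces $x-z\in O(s)E_z^\circ$.

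For fixed $z$, the cells $\cP(z')$ in question are therefore disjoint, have volume $\Omega(\vol\cP(z))$, and lie in a bounded dilate of $\cP(z)$. There are $O(1)$ of them. The bound on the sum follows because the cells $\cQ(z)$ lie in a ball of radius $O(1)$.
\end{proof}

\begin{lemma}\label{lem:fourier}
For nonnegative, bounded, compactly supported measurable functions $f,h$ on $\RR^d$,
\[
\iint f(x)h(y)e^{-g(x,y)/s}\,\mathrm dx\,\mathrm dy\le(2\pi s)^{d/2}\|f\|_2\|h\|_2.
\]
\end{lemma}

\begin{proof}
Let $F(\zeta):=\zeta^{d/2}\iint f(x)h(y)e^{-\zeta g(x,y)}\,\mathrm dx\,\mathrm dy$. This function is holomorphic for $\operatorname{Re}\zeta>0$ and continuous on the closed half-plane. Since $g\ge0$, it satisfies $|F(\zeta)|\le|\zeta|^{d/2}\|f\|_1\|h\|_1$ there. For $\zeta=\mathrm it$ with $t\ne0$ real, the integrand is $(fe^{-\mathrm it\varphi})(x)\,(he^{-\mathrm it\varphi^*})(y)\,e^{\mathrm it\langle x,y\rangle}$. Plancherel's theorem and Cauchy--Schwarz give $|F(\mathrm it)|\le(2\pi)^{d/2}\|f\|_2\|h\|_2$. By the Phragm\'en--Lindel\"of principle, this bound holds on the whole half-plane. Take $\zeta=1/s$.
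\end{proof}

A \emph{chain} is a tuple $(z_0,z_1,z_2,w)\in\cN^3\times\cN^*$ such that
\[
G_{z_0}\le32G_{z_1},\qquad G_{z_1}\le32G_{z_2},\qquad G(z_2,w)\le8s.
\]

\begin{lemma}\label{lem:chains}
The number of chains is $O(s^{-d/2})$.
\end{lemma}

\begin{proof}
Define matrices $L$ on $\cN\times\cN$ and $L'$ on $\cN\times\cN^*$ by
\[
L_{zz'}:=\sqrt{\frac{\vol\cP(z)}{\vol\cP(z')}}\ \mathbf 1[G_z\le32G_{z'}],\qquad
L'_{zw}:=\sqrt{\frac{\vol\cP(z)}{\vol\cQ^*(w)}}\ \mathbf 1[G(z,w)\le8s].
\]
We claim that both have operator norm $O(1)$. Given nonnegative unit vectors $a$ and $b$, let
\[
f:=\sum_z\frac{a_z\mathbf 1_{\cP(z)}}{\sqrt{\vol\cP(z)}},\qquad h:=\sum_{z'}\frac{b_{z'}\mathbf 1_{\cQ(z')}}{\sqrt{\vol\cQ(z')}}.
\]
By Lemma~\ref{lem:cells}, $\|f\|_2=1$ and $\|h\|_2=O(1)$. If $L_{zz'}\ne0$, then $G\le\frac54\cdot32\cdot2s=80s$ on $\cP(z)\times\cQ(z')$. The pair $(z,z')$ then contributes at least
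\[
e^{-80}a_zb_{z'}\sqrt{\vol\cP(z)\vol\cQ(z')}=\Omega(s^{d/2})\,a_zL_{zz'}b_{z'}
\]
to the integral in Lemma~\ref{lem:fourier}. Hence $a^\top Lb=O(1)$. The proof for $L'$ is the same, with $\cP^*(w)$ in place of $\cQ(z')$: if $L'_{zw}\ne0$, then $G\le(\frac54)^2\,8s$ on $\cP(z)\times\cP^*(w)$.

Now take $a_z:=(\vol\cP(z))^{-1/2}$ and $b_w:=(\vol\cQ^*(w))^{1/2}$. The volumes cancel along each chain, so the number of chains is exactly $a^\top L^2L'b=O(\|a\|\,\|b\|)$. By Lemma~\ref{lem:cells}(c), $\|b\|^2=O(1)$ and $\|a\|^2=O(s^{-d})\sum_z\vol\cQ(z)=O(s^{-d})$.
\end{proof}

\subsection{A message of small information cost}

Let $(X,Y)$ be a finitely supported random pair in $\ball\times\ball$ with $g(X,Y)\le s$ almost surely. A finitely supported random variable $M$, jointly distributed with $(X,Y)$, is a \emph{message} if, for each of its values,
\[
g\le384s\quad\text{on}\quad\supp(X\mid M)\times\supp(Y\mid M).
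\]
Define
\[
\cost_\lambda(M):=\lambda\,I(M;Y\mid X)+(1-\lambda)\,I(M;X\mid Y).
\]

\begin{lemma}\label{lem:message}
For every such pair and every $\lambda\in[0,1]$, there is a message with $\cost_\lambda(M)\le\frac d{12}\log\frac1s+O(1)$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $\lambda\le1/2$.

\emph{A random chain.} Let $V:=[Y]^*$ and $X_0:=X$. Given $(X,Y)$, draw $X_1$ and $X_2$ independently from the conditional law of $X$ given $V$. Then $X_0,X_1,X_2$ are conditionally i.i.d.\ given $V$. Since $G(X,V)\le2G(X,Y)\le4s$, we have $G(X_k,V)\le4s$ for each $k$. For $j=0,1,2$ put
\[
\bar X_j:=\frac{X_0+\dots+X_j}{j+1},\qquad Z_j:=[\bar X_j].
\]
The function $\frac1{j+1}\sum_{k\le j}G_{X_k}-G_{\bar X_j}$ is constant. It is nonnegative because $\varphi$ is convex, and evaluating it at $V$ shows that it is at most $3s$. As $G\ge s$, we obtain
\[
G_{\bar X_j}\le\frac1{j+1}\sum_{k\le j}G_{X_k}\le4G_{\bar X_j}.
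\]
Replacing a point by a similar one loses a factor of at most $2$. Therefore
\begin{equation}\label{eq:avg}
G_X\le24G_{Z_j},\qquad G(Z_j,V)\le8s,\qquad G(Z_j,Y)\le16s,
\end{equation}
and $G_{Z_{j-1}}\le2G_{\bar X_{j-1}}\le16G_{\bar X_j}\le32G_{Z_j}$ for $j=1,2$. So $(Z_0,Z_1,Z_2,V)$ is always a chain. Let
\[
b:=H(V\mid X),\qquad c:=I(X;V),\qquad a_j:=H(Z_j\mid V,Z_0,\dots,Z_{j-1}).
\]
By the chain rule for entropy and Lemma~\ref{lem:chains},
\begin{equation}\label{eq:budget}
\Lambda:=b+c+a_0+a_1+a_2=H(V,Z_0,Z_1,Z_2)\le\frac d2\log\frac1s+O(1).
\end{equation}

\emph{Four messages.} The variable $V$ is a message: if $x$ and $y$ are each possible given $V$, then $G(x,y)\le2G(x,V)\le8s$. As $V$ is a function of $Y$, its cost is $\lambda b$.

For $j=0,1,2$, let $M_j:=(X_1,\dots,X_j,Z_j)$. If $x$ and $y$ are each possible given $M_j$, then~\eqref{eq:avg} gives $G(x,y)\le24G(Z_j,y)\le384s$. So $M_j$ is a message. Since $Z_j$ is determined by $X,X_1,\dots,X_j$,
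\[
I(M_j;Y\mid X)=H(X_1,\dots,X_j\mid X)-H(X_1,\dots,X_j\mid X,Y)\le jH(X)-jH(X\mid V)=jc.
\]
Since $(X_1,\dots,X_j)$ is independent of $X$ given $Y$,
\[
I(M_j;X\mid Y)\le H(Z_j\mid V,X_1,\dots,X_j)=H(Z_j\mid V,X_0,\dots,X_{j-1})\le a_j.
\]
The equality holds because $Z_j$ is a symmetric function of $X_0,\dots,X_j$, which are exchangeable given $V$. The last inequality holds because $X_0,\dots,X_{j-1}$ determine $Z_0,\dots,Z_{j-1}$.

\emph{One of them is cheap.} Let $t$ be the least of the four costs. We have shown that
\begin{equation}\label{eq:four}
t\le\lambda b,\qquad t\le(1-\lambda)a_0,\qquad t\le\lambda c+(1-\lambda)a_1,\qquad t\le2\lambda c+(1-\lambda)a_2.
\end{equation}
By~\eqref{eq:budget}, it suffices to prove that $\Lambda\ge6t$.

If $\lambda\le1/4$, the first three inequalities give $b\ge4t$, $a_0\ge t$ and $c+a_1\ge t$, as required. If $1/4\le\lambda\le1/2$, the first two give $b+a_0\ge t/(\lambda(1-\lambda))\ge4t$. Multiplying the third by $\frac1{1-\lambda}$, multiplying the fourth by $\frac{1-2\lambda}{2\lambda(1-\lambda)}$, and adding, we get
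\[
2t\le\frac{t}{2\lambda(1-\lambda)}\le c+a_1+\frac{1-2\lambda}{2\lambda}\,a_2\le c+a_1+a_2.
\]
So $\Lambda\ge6t$ in this case too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}

For a rectangle $R=\cX'\times\cY'$, write $\mathrm w(R):=\mu(\cX')^\lambda\nu(\cY')^{1-\lambda}$. We claim that for every nonempty set $F$ of pairs with $\sigma\le s$, there is a rectangle of width at most $768s$ with
\begin{equation}\label{eq:greedy}
\mathrm w(R)\le O\big(\ell^2s^{-d/12}\big)\,\frac{|R\cap F|}{|F|}.
\end{equation}
The lemma follows by applying the claim repeatedly to the set of pairs not yet covered, because the resulting fractions $|R\cap F|/|F|$ sum to at most $1+\log(|\cX||\cY|)\le1+2\ell$.

Let $(X,Y)$ be uniform on $F$, and let $M$ be the message given by Lemma~\ref{lem:message}. Write $\mu_M$ and $\nu_M$ for the conditional laws of $X$ and $Y$ given $M$, and set
\[
J:=\max\Big\{0,\Big\lfloor\log\frac{\mu_M(X)}{\mu(X)}\Big\rfloor\Big\},\qquad
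J':=\max\Big\{0,\Big\lfloor\log\frac{\nu_M(Y)}{\nu(Y)}\Big\rfloor\Big\}.
\]
Each takes at most $\ell+1$ values. The expectation of $\log(\mu_M(X)/\mu(X))$ is $I(M;X)$ plus the relative entropy of the law of $X$ with respect to $\mu$. Hence $\EE J\ge I(M;X)-1$, and likewise $\EE J'\ge I(M;Y)-1$.

Let $M':=(M,J,J')$, and consider the random rectangle $R:=\supp(X\mid M')\times\supp(Y\mid M')$. On $R$ we have $0\le g\le384s$. Since $\sigma-g$ is separable, $R$ has width at most $768s$. If $J\ge1$, every row $x$ of $R$ satisfies $\mu(x)\le e^{-J}\mu_M(x)$. So the rows have total $\mu$-mass at most $e^{-J}$, which is also true when $J=0$. The same argument applies to the columns, and therefore
\[
\EE\log\mathrm w(R)\le1-\lambda I(M;X)-(1-\lambda)I(M;Y).
\]
Given $M'$, the pair $(X,Y)$ lies in $R\cap F$, so
\[
\EE\log\frac{|F|}{|R\cap F|}\le I(M';X,Y)\le I(M;X,Y)+2\log(\ell+1).
\]
By the chain rule, $I(M;X,Y)-\lambda I(M;X)-(1-\lambda)I(M;Y)=\cost_\lambda(M)$. Adding the two inequalities gives
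\[
\EE\log\frac{\mathrm w(R)\,|F|}{|R\cap F|}\le\frac d{12}\log\frac1s+2\log(\ell+1)+O(1).
\]
Some value of $R$ therefore satisfies~\eqref{eq:greedy}.\qed

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $s$ be a small rational constant, chosen below, and put $\rho:=769\,d\,2^ds$. We build a tree of labeled rectangles whose root is $A\times B$ with label $\omega$. A node $R=A'\times B'$ will have children with label $\rho\,\omega_R$ that cover all of its pairs satisfying
\begin{equation}\label{eq:descend}
S_{ij}-\min S\le s\,\omega_R.
\end{equation}

\paragraph*{Rescaling.}
Fix $(i_0,j_0)\in R$. From the vectors $x_i-x_{i_0}$, $i\in A'$, choose a basis $e_1,\dots,e_k$ of their span, each time taking a vector farthest from the span of those already chosen. Write $x_i-x_{i_0}=\sum_t\zeta_te_t$. Projecting onto the $t$th Gram--Schmidt direction gives $|\zeta_t|\le1+\sum_{r>t}|\zeta_r|$, so $\|\zeta\|_1\le2^d$. Also $|\langle e_t,y_j-y_{j_0}\rangle|\le\omega_R$ for all $j\in B'$. Hence the vectors
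\[
\hat x_i:=2^{-d}\zeta,\qquad\hat y_j:=\frac1{d\,\omega_R}\big(\langle e_t,y_j-y_{j_0}\rangle\big)_{t\le k},
\]
padded with zeros, lie in $\ball$. With $\omega':=d\,2^d\omega_R$ and suitable numbers $\hat u_i,\hat v_j$, we have
\[
S_{ij}=\omega'\,\big(\hat u_i+\hat v_j-\langle\hat x_i,\hat y_j\rangle\big)\qquad\text{on }R.
\]

\paragraph*{Reduction to constant size.}
Round the coordinates of $\hat x_i$ and $\hat y_j$ toward zero to multiples of $s/(8d)$. Call the results $\bar x_i$ and $\bar y_j$, and let $\cX,\cY\subseteq\ball$ be the sets of grid points obtained. Each inner product changes by at most $s/4$. Define
\[
\sigma_0(x,y):=\min_{i:\,\bar x_i=x}\hat u_i+\min_{j:\,\bar y_j=y}\hat v_j-\langle x,y\rangle,\qquad\sigma:=\sigma_0-\min\sigma_0.
\]
Then $\sigma_0(\bar x_i,\bar y_j)\le S_{ij}/\omega'+s/4$ and $\min\sigma_0\ge(\min S)/\omega'-s/4$. As $\omega'\ge2\omega_R$, every pair satisfying~\eqref{eq:descend} has $\sigma(\bar x_i,\bar y_j)\le s$. A rectangle of $\cX\times\cY$ of width at most $768s$ has a preimage in $R$ of width at most $769s\,\omega'=\rho\,\omega_R$. So the preimages of any cover of $\{\sigma\le s\}$ by such rectangles are valid children of $R$.

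\paragraph*{Choosing the children.}
Let $e^\ell$ be twice the number of grid points in $\ball$, so that $\ell\ge1$ and $\ell$ is at most $\log(2/s)$ times a constant depending on $d$. Put $\theta:=\ell^{-2}$ and
\[
\Psi(A'\times B'):=\big(|A'|^\theta+|B'|^\theta\big)^{1/\theta}.
\]
This potential lies between the size of the rectangle and $2^{1/\theta}$ times its size.

Let $\mu$ be the average of the uniform distribution on $\cX$ and the empirical distribution of $(\bar x_i)_{i\in A'}$, and define $\nu$ on $\cY$ in the same way. All their entries are at least $e^{-\ell}$. Let $\lambda:=|A'|^\theta/(|A'|^\theta+|B'|^\theta)$. The preimage $R_k$ of a rectangle $\cX_k\times\cY_k$ has at most $2|A'|\mu(\cX_k)$ rows and $2|B'|\nu(\cY_k)$ columns. Hence
\[
\frac{\Psi(R_k)}{\Psi(R)}\le2\big(\lambda\,\mu(\cX_k)^\theta+(1-\lambda)\,\nu(\cY_k)^\theta\big)^{1/\theta}\le2e^{1/8}\mu(\cX_k)^\lambda\nu(\cY_k)^{1-\lambda}.
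\]
The second step is Hoeffding's lemma, $\log\EE e^{\theta Z}\le\theta\,\EE Z+\theta^2\ell^2/8$ for $Z\in[-\ell,0]$, applied to the variable that equals $\log\mu(\cX_k)$ with probability $\lambda$ and $\log\nu(\cY_k)$ otherwise. By Lemma~\ref{lem:onestep}, some cover satisfies
\[
\sum_k\Psi(R_k)\le C_d\,\ell^3s^{-d/12}\,\Psi(R),
\]
where $C_d$ depends only on $d$. Since $\gamma>d/12$, we can now fix $s$ so small that
\[
\rho\le1/2\qquad\text{and}\qquad4C_d\,\ell^3s^{-d/12}\le\rho^{-\gamma}.
\]

With $s$ fixed, $\cX\times\cY$ has constant size. The algorithm counts the rows and columns at each grid point and enumerates all covers of $\{\sigma\le s\}$ by rectangles of width at most $768s$. It takes the cover that minimizes $\sum_k\Psi(R_k)$, with each term evaluated to within a factor $2$. Such an evaluation needs only a constant number of comparisons, because $\Psi$ divided by the longer side of a rectangle is a bounded monotone function of the ratio of its sides. Thus a node is processed in time proportional to its size, and its children have total potential at most $\rho^{-\gamma}\Psi(R)$.

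\paragraph*{The whole tree.}
Stop at the first depth $r$ with $\rho^r\le\eta$, and output all nodes. The nodes at depth $t$ have total size at most $\rho^{-\gamma t}\Psi(A\times B)$. Summing over $t\le r$ bounds the total size and the running time by $O((|A|+|B|)\eta^{-\gamma})$.

Finally, follow a pair $(i,j)$ down from the root for as long as~\eqref{eq:descend} holds. It reaches either a node with $\omega_R<(S_{ij}-\min S)/s$, or a node at depth $r$, where $\omega_R\le\eta\omega$. The proposition follows with $K_0=1/s$.\qed

\section{Conclusion}

In fixed dimension, the quadratic transportation cost can be approximated at a price of about $\eps^{-d/12}$ per point, with either an additive or a multiplicative guarantee.

The best constant in the exponent of Proposition~\ref{prop:cover} lies between $2/25$ and $1/12$. The lower bound applies to rectangle covers only, and an algebraic algorithm might do better. A second problem is to replace the exhaustive search with a procedure whose dependence on $d$ is moderate. The messages of Lemma~\ref{lem:message}, which only average two or three sampled points, may be a starting point.

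\appendix
\section{Deferred details and extensions}

\subsection{The procedure \textsc{Solve}}\label{app:solve}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Create a vertex for each row, column and rectangle. For $R=A'\times B'$, add arcs $i\to R$ of cost $a_R(i)$ for $i\in A'$, and arcs $R\to j$ of cost $b_R(j)$ for $j\in B'$. The supplies are $\p$ and the demands are $\q$. Scaling by $1/\tau$ and $U$ makes all data integral. Arcs are uncapacitated; in a network without negative cycles, imposing the total supply as a capacity does not change the optimal value. The minimum cost is $\OT(\tilde S)$. Greedily pairing the incoming and outgoing flow at each $R$ turns an optimal flow into an optimal coupling $\hat P$ with at most $m$ entries.

The residual network of this flow has no negative cycle. Add a source with an arc of cost zero to every vertex, and let $\pi$ denote the shortest-path distance from it. Then $\alpha_i:=-\pi(i)$ and $\beta_j:=\pi(j)$ have the required properties, since every arc is residual and every arc carrying flow is residual in both directions.

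To compute $\pi$, drop the capacities in this last network and find a minimum-cost flow that sends one unit from the source to every other vertex. Each arc used by this flow is tight for $\pi$, and every vertex is reachable along used arcs. A graph search therefore recovers $\pi$.
\end{proof}

\subsection{A lower bound for covers}\label{app:lower}

\begin{proposition}
The size bound in Proposition~\ref{prop:cover} is false for every exponent $\gamma<2\lfloor d/25\rfloor$, whatever the constant $K_0$ and the running time.
\end{proposition}

\begin{proof}
Let $k:=\lfloor d/25\rfloor\ge1$, and let $N$ be a large integer. Octonion multiplication is a bilinear product on $\RR^8$ with $\|ac\|=\|a\|\|c\|$. Take as rows all pairs $(a,b)$ and as columns all pairs $(c,e)$, where $a,b,c,e\in(\RR^8)^k$ have coordinates in $\frac1N\mathbb Z$, those of $a,c$ lie in $[0,1]$, and those of $b,e$ lie in $[-10,10]$. Thus $|A|=|B|=\Theta(N^{16k})$. Let
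\[
S_{(a,b),(c,e)}:=\sum_{t=1}^k\|b_t-e_t-a_tc_t\|^2.
\]
Up to separable terms, the $t$th summand is
\[
-2\langle b_t,e_t\rangle-2\langle b_t,a_tc_t\rangle+2\langle e_t,a_tc_t\rangle+\|a_t\|^2\|c_t\|^2.
\]
The second term is linear in $c_t$ with coefficients determined by the row, and the third is linear in $a_t$ with coefficients determined by the column. So each summand needs $8+8+8+1=25$ dimensions, and $S$ is $d$-bilinear. It has width $O(1)$ and minimum $0$.

Call an entry \emph{small} if it is at most $8k/N^2$. For all $a,c$, and all $e$ with coordinates in $[0,1]$, some $b$ gives a small entry. So there are $\Omega(N^{24k})$ small entries. A family as in Proposition~\ref{prop:cover}, with $\omega=O(1)$ and $\eta=N^{-2}$, covers them by rectangles of width $O(N^{-2})$.

Take such a rectangle and delete the rows and columns that contain none of its small entries. Call the rest $A'\times B'$. For $(i,j)\in A'\times B'$, choose small entries $S_{ij'}$ and $S_{i'j}$ in the rectangle. Since $S_{i'j'}\ge0$, we get $S_{ij}\le S_{ij'}+S_{i'j}+O(N^{-2})=O(N^{-2})$. Hence $\|b_t-e_t-a_tc_t\|=O(1/N)$ throughout $A'\times B'$.

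It follows that there are $O(1)$ values of $b$ for each $a$, and $O(1)$ values of $e$ for each $c$. An alternating sum over two rows and two columns also gives $\|a_t-a_t'\|\,\|c_t-c_t'\|=O(1/N)$. So if $D_t$ and $D_t'$ are the diameters of the sets of values of $a_t$ and $c_t$, then $D_tD_t'=O(1/N)$, and
\[
|A'||B'|=O\Big(\prod_{t=1}^k(1+ND_t)^8(1+ND_t')^8\Big)=O(N^{8k}).
\]
The rectangle therefore covers at most $|A'||B'|=O(N^{4k})(|A'|+|B'|)$ small entries. The total size of the family is $\Omega(N^{20k})=\Omega((|A|+|B|)\,\eta^{-2k})$.
\end{proof}

\subsection{Closest pairs and the $1$-Wasserstein distance}\label{app:other}

\begin{corollary}
Given $n$ red and blue points in $\RR^d$, a red--blue pair whose distance is within a factor $1+\eps$ of the minimum can be found deterministically in time $O(n\log n+n\,\eps^{-d/12-\kappa})$.
\end{corollary}

\begin{proof}
Coinciding points are detected by sorting, so assume that the minimum distance is positive. A well-separated pair decomposition with constant separation~\cite{CK} gives, in time $O(n\log n)$, a number $h$ such that the minimum lies in $[h/2,h]$. Sort each coordinate and split its values greedily into maximal slabs of length at most $h$. Points within distance $h$ lie in equal or consecutive slabs in every coordinate. The corresponding pairs of boxes form red--blue blocks of total size $O(n)$ and width at most $2dh^2$, and one of them contains a closest pair.

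Run $\textsc{Cover}(C|_Q,2dh^2,\eta)$ on each block $Q$, with $\eta=\eps/(16d)$. In each rectangle pick a row minimizing $a_R$ and a column minimizing $b_R$, and return the closest of these pairs. A closest pair lies in a rectangle with $\omega_R\le2dh^2\eta$. By~\eqref{eq:sep}, the squared distance returned exceeds the minimum by at most $4dh^2\eta=\eps(h/2)^2$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main}(ii) holds for the cost $C_{ij}=\|x_i-x_j\|$, with $(d+1)/12$ in place of $d/12$.
\end{corollary}

\begin{proof}
Use Algorithm~\ref{alg:main} with this cost, with $\Xi_{ij}=C_{ij}+1/U$, and with the same dyadic blocks. Only the construction of separable estimates satisfying~\eqref{eq:sandwich}, for some constant $K$, has to change. After line~\ref{line:add}, write $S=\chi S'$ with $1\le\chi\le2$ and $S'_{ij}=C_{ij}-u_i-v_j\ge0$. A diagonal block is represented by its single entry. On a block of side $h$ we have $h\le C_{ij}\le4dh$ and $S_{ij}\ge\eta h$.

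The separable matrix $\chi(4dh-u_i-v_j)$ bounds $S$ from above on the whole block, and is $O(S_{ij})$ wherever $S'_{ij}\ge h/2$. Every other pair has $u_i+v_j>h/2$. Since $\max u+\max v\le4dh$ on the block, such $u_i$ and $v_j$ lie within $4dh$ of their respective maxima. Splitting these two ranges into intervals of length $h/4$ covers the remaining pairs by $O(1)$ sub-blocks on which $u_i+v_j\ge0$.

On such a sub-block, the matrix
\[
S''_{ij}:=\frac{C_{ij}^2-(u_i+v_j)^2}{h}=S'_{ij}\cdot\frac{C_{ij}+u_i+v_j}{h}
\]
is $(d+1)$-bilinear, has width $O(h)$, and satisfies $S'\le S''\le8dS'$. Apply \textsc{Cover} to $S''$, and use twice the estimates~\eqref{eq:sep} for $S''$. They are all at least $S$, and for each pair one of them is $O(S''_{ij}+\eta h)=O(S_{ij})$. This gives~\eqref{eq:sandwich}. All the functions $a_R,b_R$ can be normalized to have magnitude $O(\max S+\max\Xi)$, and the rest of the proof is unchanged.
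\end{proof}

\end{document}
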